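# Few-Shot Personalization in the Billboard Model Needs Ω(k/δ) Users When Signal Strengths Are Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of the billboard model for personalized linear regression with user-level differential privacy. Each of $n$ users holds $m<d$ examples with standard Gaussian features in $\mathbb R^d$ and Gaussian noise of known variance. The regression vectors lie in an unknown $k$-dimensional subspace. Existing private algorithms broadcast an estimate of this subspace, with guarantees that depend on the norms or the diversity of the regression vectors. Can this dependence be removed?

In the billboard model it cannot, unless $n$ is at least of order $k/\delta$. For every $\varepsilon$ and every error threshold, an $(\varepsilon,\delta)$-private billboard algorithm meets the threshold, in the worst case, for an expected fraction of at most $h(n\delta/k)+2\delta$ of the users. Here $h(\tau)=\tau/2$ for $\tau\le1$ and $h(\tau)=1-1/(2\tau)$ for $\tau\ge1$. The hard instances have norms of tower size.

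For $m\ge k+2$ this curve is asymptotically tight. As $n\to\infty$ with $n\delta/k$ and the other parameters fixed, a single broadcast embedding attains it, up to the failure probability of least squares on the true subspace. Under joint differential privacy, in contrast, almost all users match that oracle with a number of users that is only polylogarithmic in $1/\delta$. Neither of our algorithms is computationally efficient.

## 1 Introduction

Personalization lets people with little data benefit from structure that their learning problems share. Jain, Rush, Smith, Song and Thakurta [14] formulated its privacy requirement as user-level *joint* differential privacy (DP): the outputs of all other users, taken together, must reveal little about any one user. Their algorithms, and later improvements [19, 21], meet this requirement in the *billboard* model. A server publishes a private embedding, and each user fits a small model on top of it.

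These guarantees depend on the users' true models. The alternating minimization result [14, Theorem 4.2] needs a number of users that grows with an incoherence parameter and a condition number. The exponential mechanism result [14, Theorem 5.2] needs a norm bound. One might expect approximate DP to make such conditions unnecessary, as it does for Gaussian means [15] and for noiseless subspace recovery [20].

We show that the answer depends on the billboard. A user whose regression vector has norm $s$ needs the shared subspace to precision about $1/s$. Users with stronger signals can supply that precision, and a private message can be rounded to the precision its recipient needs. A broadcast must instead choose one precision for each direction. When signal strengths are widely spread, this choice gives away some user's strength. Each user can be exposed with probability only $\delta$, and $k$ directions require $k$ exposures. We turn this count into asymptotically matching bounds.

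### 1.1 Contributions

**Problem Setting:** We use the data model of [14, Section 4]. User $j\in[n]$ holds $D_j=(X_j,y_j)$, where
$$y_j=X_j\theta_j+\sigma\xi_j,\qquad \theta_j=U^*v_j^*. \tag{1}$$
All entries of $X_j\in\mathbb R^{m\times d}$ and $\xi_j\in\mathbb R^m$ are independent standard Gaussians. The noise level $\sigma>0$ is known, and $U^*\in\mathbb R^{d\times k}$ has orthonormal columns. An *instance* is any choice of $U^*$ and $v_1^*,\dots,v_n^*\in\mathbb R^k$. We place no condition on the $v_j^*$.

**Measure of Accuracy:** The excess squared loss of an estimate $\hat\theta_j$ is $\|\hat\theta_j-\theta_j\|^2$. If $m<d$, one user with a huge norm can make its average arbitrarily large, even without privacy. We therefore count the users who are served:
$$\mathsf{Served}(r)=\frac1n\sum_{j=1}^n\Pr\big[\|\hat\theta_j-\theta_j\|\le r\big].$$
Our benchmark is the oracle that knows $U^*$ and runs least squares in its span. Let $q(r)$ be the probability that its error exceeds $r$. This does not depend on the instance. For $m\ge k+2$ the oracle's expected excess loss is $\sigma^2k/(m-k-1)$, so $q(r)\le\sigma^2k/((m-k-1)r^2)$.

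Our results are expressed through the concave, $\frac12$-Lipschitz function
$$h(\tau)=\int_0^1\min\{1,\tau x\}\,dx=\int_0^1\Big(1-\frac x\tau\Big)_+dx=\begin{cases}\tau/2,&\tau\le1,\\ 1-\frac1{2\tau},&\tau\ge1.\end{cases} \tag{2}$$

**Theorem 1.1 (Informal version of Theorems 3.1, 4.1 and 5.1).** *Let $k+2\le m<d$, and consider the worst case over all instances of (1), with no bound on the norms.*

1. *Every $(\varepsilon,\delta)$-private billboard algorithm has $\mathsf{Served}(r)\le h(n\delta/k)+2\delta$, however large $\varepsilon$ and $r$ are.*
2. *Let $n\to\infty$ with $\tau=n\delta/k$ and all other parameters fixed. An inefficient billboard algorithm that publishes one rank-$k$ embedding has $\mathsf{Served}(r)\ge h(\tau)-q(r)-o(1)$.*
3. *An inefficient jointly private algorithm has $\mathsf{Served}(r+\beta\sigma)\ge1-q(r)-\beta$ once $n\ge\mathrm{poly}(d,1/\beta,1/\varepsilon,\log(1/\delta))$.*

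Thus, for fixed $\alpha<1/2$, a large threshold $r$ and $\delta\to0$, serving all but an $\alpha$ fraction of the users by billboard takes about $k/(2\alpha\delta)$ users. The leading term involves none of $d$, $m$ and $\varepsilon$. Under the customary requirement $\delta=o(1/n)$, a billboard serves a vanishing fraction in the worst case, even for $k=1$.

### 1.2 Related Work

**Private Personalization:** Shen et al. [19] and Snedeker, Zhou and Bassily [21] improve the dimension dependence of [14]. Their regression guarantees are in the billboard model and depend on the norms and diversity of the $v_j^*$. We know of no earlier result showing that some such dependence is necessary for billboards.

**Billboard versus Joint Privacy:** The closest work is by Aliakbarpour et al. [1], who separate the two models on indexed mean estimation and a related classification task. There, a billboard needs about $\sqrt d/\varepsilon$ users for constant accuracy. Our separation holds in the regression model of [14] itself, already in fixed dimension. It is exponential in $\log(1/\delta)$, and we determine the leading constant on the billboard side. Lemma 3.2 adapts the argument of [1] that a billboard generalizes to fresh data.

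**Techniques:** Lower bounds involving iterated logarithms originate in private threshold learning [8, 3]. Lemma 3.4 uses the homogeneous sets of Alon, Livni, Malliaris and Moran [3], keeping track of the exact contribution of $\delta$.

Our jointly private algorithm follows the subsample-and-aggregate approach [18] to private prediction [6, 9]. It is folklore that one may expose a random $\delta$ fraction of the users, and a few public samples are known to remove range restrictions [2, 7]. We combine these ideas with barycentric spanners [5] and the sampling lemma [12]. Uniform exposure gives the bound $1-1/\tau$. To reach $h(\tau)$ we introduce a private rule that spends the exposure budgets of the most useful users first.

### 1.3 Notation

A *frame* is a $d\times k$ matrix with orthonormal columns, and $\mathrm{dist}(\theta,U)$ is the distance from $\theta$ to the span of $U$. Unmarked norms are Euclidean or operator norms. With $A^+$ denoting the pseudoinverse, user $j$'s least squares estimate in $U$ is $\mathrm{fit}_j(U)=U(X_jU)^+y_j$. Ties are broken by fixed rules, and $\log^*$ is the iterated logarithm. In the constructions, algorithms and proofs we rescale so that $\sigma=1$.

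## 2 Background on Privacy

**Definition 2.1.** *A random output $Y$ is $(\varepsilon,\delta)$-private for user $i$ if $\Pr_D[Y\in E]\le e^\varepsilon\Pr_{D'}[Y\in E]+\delta$ for all events $E$ and all inputs $D,D'$ that differ only in $D_i$.*

The same inequality then holds for the expectation of any $[0,1]$-valued function of $Y$.

**Joint privacy [16]:** The server sends $\hat\theta_j$ to user $j$. For every $i$, the tuple $(\hat\theta_j)_{j\ne i}$ must be private for user $i$.

**Billboard model [13]:** The server publishes $b=\mathcal B(D)$, which must be private for every user. User $j$ then computes $\hat\theta_j=\mathcal P_j(b,D_j)$ with independent randomness. Users have no private channel from the server and share no secret key with it. The broadcast may be any object, including the whole transcript of an alternating minimization run.

**Standard tools [10, 17]:** Let a score on a finite set $\mathcal N$ have sensitivity one. Sampling with probability proportional to $\exp(-\varepsilon\cdot\mathrm{score}/2)$ is $(\varepsilon,0)$-private, and the expected score exceeds the minimum by at most $2\ln|\mathcal N|/\varepsilon$. For $\varepsilon_0\le1$, a composition of $n$ mechanisms that are each $(\varepsilon_0,\delta_0)$-private is $(\varepsilon_0\sqrt{2n\ln(2/\delta)}+2n\varepsilon_0^2,\ n\delta_0+\delta/2)$-private.

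## 3 A Lower Bound for Billboard Algorithms

**Theorem 3.1 (Main Result. Limit on the Fraction Served).** *Let $1\le m<d$, $k\le\min\{d,n\}$, $\varepsilon\ge0$, $r>0$ and $\beta,\delta\in(0,1)$. For every $(\varepsilon,\delta)$-private billboard algorithm there is an instance of (1) on which*
$$\mathsf{Served}(r)\le h(n\delta/k)+2\delta+\beta .$$
*The instance has rank exactly $k$ and satisfies*
$$\log^*\Big(\max_j\|v_j^*\|/\sigma\Big)\le \frac nk+\log^*\Big(\frac{nde^\varepsilon(1+r/\sigma)}\beta\Big)+O(1). \tag{3}$$

See Appendix A for the proof.

**Remark 1.** If $\alpha+2\delta\le1/2$, serving a $1-\alpha$ fraction on all instances requires $n\ge k/(2\delta(\alpha+2\delta))$. By (3), the obstruction persists under a known norm bound $C$ until $n$ is about $k\log^*(C/\sigma)$.

**Remark 2.** The theorem also applies to the excess population risk of [14, Section 5]. Take the 1-Lipschitz loss $\min\{|t-y|,1\}$ and $\sigma=1/4$. Every linear predictor has nonnegative excess loss, and one with error above $20$ has excess loss above $3/4$. Hence, for $m<d$, $\delta\le0.01$ and $k\le n\le k/\delta$, every billboard algorithm that returns linear predictors has excess risk above $1/3$ on some instance. The norm bound in [14, Theorem 5.2] therefore cannot be dropped by passing to approximate DP in this range.

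**Hard instances:** Split the users into $k$ groups whose sizes differ by at most one. Draw $u_1,\dots,u_k\sim\mathcal N(0,I_d)$ independently. A user $j$ in group $a$ has a *level* $\ell_j\in[L]$ and the regression vector $\theta_j=Q^{\ell_j}u_a$, where $Q>1$ is large.

Let $f_j(b,\theta)$ be the probability that $\|\mathcal P_j(b,D')-\theta\|\le r$ when $D'$ is a fresh data set with regression vector $\theta$. For a small $\eta>0$, define the *depth* of the broadcast in direction $a$ by
$$\Lambda_a=\max\big\{\ell\in[L]:\ \max_j f_j(b,Q^\ell u_a)\ge\eta\big\},\qquad \max\emptyset=0 .$$

The first lemma says that a user is rarely served unless the depth reaches that user's level. The second says that the depth rarely exceeds every level in the group.

**Lemma 3.2 (Fresh data).** *On every instance and for every $j$,*
$$\Pr\big[\|\hat\theta_j-\theta_j\|\le r\ \text{ and }\ f_j(b,\theta_j)<\eta\big]\le e^\varepsilon\eta+\delta.$$

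**Lemma 3.3 (No extrapolation).** *Let $m<d$. Fix the levels, and let $\ell^*$ be the largest level in group $a$. Then*
$$\Pr[\Lambda_a>\ell^*]\le \frac{nr\sqrt{2nm}}{\eta(Q-1)}.$$

The depth is thus a private function of a group's levels that almost never overshoots them. Call a randomized map $M:[L]^g\to\{0,\dots,L\}$ *admissible* if it is $(\varepsilon,\delta)$-private in each coordinate and $\Pr[M(\ell)>\max_i\ell_i]\le\gamma$ for every $\ell$.

**Lemma 3.4 (Each user contributes δ).** *Let $g\ge1$ and $\gamma\in(0,1)$. There is an $L_0$ with $\log^*L_0\le g+\log^*(ge^\varepsilon/\gamma)+O(1)$ for which the following holds. For each $L\ge L_0$ there is a distribution $\mu_g$ on $[L]^g$ such that every admissible $M$ satisfies*
$$\mathbb E_{\ell\sim\mu_g}\sum_{i=1}^g\Pr[M(\ell)\ge\ell_i]\le\sum_{i=1}^g\min\{1,i\delta\}+4g^2\gamma .$$

## 4 Personalization with Private Messages

In this section we show that joint privacy needs no condition on the $v_j^*$. The algorithm is also the first stage of our billboard algorithm.

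**Theorem 4.1 (Joint privacy).** *Let $m\ge k+2$, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1)$. If $n\ge\mathrm{poly}(d,m,1/\beta,1/\varepsilon,\log(2/\delta))$, there is an $(\varepsilon,\delta)$-jointly private algorithm with*
$$\mathsf{Served}(r+\beta\sigma)\ge1-q(r)-\beta$$
*for every $r>0$ and every instance of (1).*

Say that user $j$ *rejects* a frame $U$ if
$$\det\big([X_jU,\,y_j]^\top[X_jU,\,y_j]\big)>(m-k)\det\big((X_jU)^\top X_jU\big). \tag{4}$$
When $X_jU$ has full rank, this says that the residual sum of squares exceeds $m-k$. Let $\mathrm{rej}(U;I)$ count the users in $I$ who reject $U$.

Let $\mathcal N$ be an $\eta$-net of the frames in Frobenius norm, with $|\mathcal N|\le(3\sqrt k/\eta)^{dk}$. For $W\in\mathcal N$, let $\mathcal K(W)$ be the set of frames within Frobenius distance $\eta$ of $W$.

> **Algorithm 1** $\mathcal A_{\textsf{Joint}}$: Personalization with private messages
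>
> **Require:** Data sets, privacy parameters $\varepsilon,\delta$, failure probability $\beta$, precision $\gamma$. The derived parameters $\eta,w,g,B,\varepsilon_0$ are set in Appendix B.
>
> 1. Draw disjoint batches $I_0,\dots,I_B$ of $g$ users uniformly at random. Their members are *helpers* and receive $z_j=0$.
> 2. Sample an *anchor* $W\in\mathcal N$ with probability proportional to $\exp\big(-\frac\varepsilon2\min_{U\in\mathcal K(W)}\mathrm{rej}(U;I_0)\big)$.
> 3. For each $b\in[B]$, let $U_b$ minimize $\mathrm{rej}(U;I_b)$ over $\mathcal K(W)$.
> 4. Partition $\mathbb R^d$ into cubes of side $w$, with a uniformly random shift.
> 5. For each non-helper $j$, find the cube containing the most points among $\mathrm{fit}_j(U_1),\dots,\mathrm{fit}_j(U_B)$. Let $N_j$ be their number. If $N_j+\mathrm{Lap}(1/\varepsilon_0)>3B/4$, let $z_j$ be the center of that cube. Otherwise let $z_j=0$.
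> 6. Send $z_j$ to user $j$.

The anchor is too coarse for users with strong signals. Its purpose is to make the batches agree on directions that the data do not determine. Their estimates then cluster around
$$\bar\theta_j=\theta_j+W(X_jW)^+\xi_j .$$
For a non-helper, $(X_j,\xi_j)$ is independent of $W$, so $\|\bar\theta_j-\theta_j\|$ has exactly the oracle's error distribution.

Put $K=\sqrt{66md/\beta}$. Call $j$ *regular* if it is a non-helper and $\|X_j\|$, $\|\xi_j\|$ and $\|(X_jW)^+\|$ are all at most $K$. Call $j$ *good* if it is regular, $\|z_j-\bar\theta_j\|\le\gamma$, and $\mathrm{dist}(z_j,U_1)\le\gamma$.

**Lemma 4.2 (Privacy guarantee).** *For $\varepsilon\le1$ and every $i$, the pair $(W,(z_j)_{j\ne i})$ is $(\varepsilon,\delta)$-private for user $i$.*

**Lemma 4.3 (Utility guarantee).** *Let $m\ge k+2$ and $\beta,\gamma\in(0,1)$. If $n\ge\mathrm{poly}(d,m,1/\beta,1/\gamma,1/\varepsilon,\log(2/\delta))$, a uniformly random user is good with probability at least $1-\beta$.*

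See Appendix B for the proofs. Taking $\gamma=\beta$ gives Theorem 4.1.

## 5 An Asymptotically Optimal Billboard Algorithm

**Theorem 5.1 (Matching upper bound).** *Let $m\ge k+2$, $\varepsilon\in(0,1]$, $\tau>0$ and $\beta\in(0,1)$. There is an $n_0=n_0(d,m,k,\varepsilon,\tau,\beta)$ such that, for $n\ge n_0$ and $\delta=\tau k/n$, an $(\varepsilon,\delta)$-private billboard algorithm achieves*
$$\mathsf{Served}(r+\beta\sigma)\ge h(\tau)-q(r)-\beta$$
*for every $r>0$ and every instance of (1). It publishes one frame, on which the users run least squares. If $\tau\ge1$ and $h(\tau)$ is replaced by $1-1/\tau$, then $n_0$ can be taken polynomial in $d,m,\tau,1/\beta$ and $1/\varepsilon$.*

Since $q$ is continuous, Theorems 3.1 and 5.1 give the following.

**Corollary 5.2.** *Fix $k+2\le m<d$ and $\varepsilon,\tau,r>0$. Let $F_n$ be the supremum, over $(\varepsilon,\tau k/n)$-private billboard algorithms, of the infimum of $\mathsf{Served}(r)$ over all instances. Then*
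$$h(\tau)-q(r)\le\liminf_{n\to\infty}F_n\le\limsup_{n\to\infty}F_n\le h(\tau).$$

The algorithm computes all the messages of Algorithm 1, selects at most $k$ of them, and publishes a frame that passes near the selected ones.

**Selection rules:** A *rule* maps $a=(a_1,\dots,a_n)\in(\mathbb R^k)^n$ to a distribution $\pi_a$ on sets $S\subseteq[n]$ with $|S|\le k$. The set $S$ *covers* $j$ if $a_j=\sum_{i\in S}c_ia_i$ with all $|c_i|\le1$. The *coverage* of a rule is the infimum over $a$ of the expected fraction of indices covered.

**Definition 5.3.** *A rule is $(\varepsilon',\delta')$-discreet if, for each $i$ and each $(a_j)_{j\ne i}$, there is a measure $\nu$ supported on sets that avoid $i$ such that*
$$\nu(\mathcal F)\le\pi_a(\mathcal F)\le e^{\varepsilon'}\nu(\mathcal F)+\delta'$$
*for all values of $a_i$ and all families of sets $\mathcal F$.*

In particular, such a rule selects each user with probability at most $\delta'$.

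**Lemma 5.4 (Private spanning sets).** *Let $\tau>0$ and $n\ge k$.*

*(i) There is a $(0,\tau k/n)$-discreet rule with coverage at least $1-1/\tau$.*

*(ii) For $0<\rho<\min\{1,\tau/3\}$ there is an $(A/n,\tau k/n)$-discreet rule with coverage at least $h(\tau)-4\rho$, where $A$ depends only on $k$ and $\rho$.*

The second rule repeatedly takes a maximum-volume basis of a small sample of users who still have exposure budget. Once probability mass $x$ has been assigned, at most about $kx/\delta$ users have run out, and nearly all the others are covered. Integrating over $x$ gives the second integral in (2). The lower bound gives the first.

> **Algorithm 2** $\mathcal A_{\textsf{Board}}$: Publishing an embedding
>
> **Require:** Data sets and a selection rule. Parameters are set in Appendix C.
>
> 1. Run Algorithm 1 to obtain $W,z_1,\dots,z_n$, without sending any message.
> 2. Draw $S\sim\pi_a$, where $a_j=W^\top z_j$.
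> 3. Publish a frame $U^{\rm priv}\in\mathcal K(W)$ minimizing $\max_{i\in S}\mathrm{dist}(z_i,U)$. Publish $W$ if $S$ is empty.
> 4. Each user computes $\hat\theta_j=\mathrm{fit}_j(U^{\rm priv})$.

See Appendix C for the proofs.

## 6 Conclusion

In few-shot Gaussian regression with unrestricted signal strengths, billboard algorithms need order $k/\delta$ users. The fraction they can serve at a large error threshold is asymptotically $h(n\delta/k)$. Joint privacy needs only polylogarithmically many users in $1/\delta$. So for $\delta=o(k/n)$, some condition on the users' models, such as those in [14], is unavoidable for a billboard, although the privacy definition itself requires none.

**Limitations and Future Directions:** (i) Our hard instances have tower-size norms, and Theorem 3.1 says little when norms are moderate. The joint dependence on $k$, $\delta$ and a norm bound remains open. (ii) Our algorithms are inefficient and we have not optimized their polynomial factors. For the sharp constant, our $n_0$ is exponential in a polynomial of $k/\beta$. (iii) The lower bound uses $m<d$. It would be interesting to know whether, for $m\ge d$ and $\delta=o(k/n)$, a billboard can improve on local least squares in the worst case.

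## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.2

Let $D_j'$ be an independent copy of $D_j$, and let $b'$ be the broadcast computed with $D_j'$ in place of $D_j$. Condition on all the data sets and apply privacy to the $[0,1]$-valued function
$$b\mapsto\mathbf 1[f_j(b,\theta_j)<\eta]\cdot\Pr_{\mathcal P_j}\big[\|\mathcal P_j(b,D_j)-\theta_j\|\le r\big].$$
Now average over the data. Since $b'$ is independent of $D_j$, the expectation at $b'$ equals $\mathbb E\big[\mathbf 1[f_j(b',\theta_j)<\eta]\,f_j(b',\theta_j)\big]\le\eta$. □

### A.2 Proof of Lemma 3.3

Fix $j$ and $\ell>\ell^*$. Let $D'=(X',y')$ be a fresh data set with regression vector $Q^\ell u_a$. As $m<d$, we can choose a unit vector $e\in\ker X'$ as a function of $X'$.

Given all the data sets, including $D'$, the vector $u_a$ is Gaussian with precision matrix
$$\Pi=I+\sum_{i\text{ in group }a}Q^{2\ell_i}X_i^\top X_i+Q^{2\ell}X'^\top X' .$$
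It is conditionally independent of $\mathcal P_j(b,D')$. By Cauchy–Schwarz, the conditional variance of $\langle e,u_a\rangle$ is $e^\top\Pi^{-1}e\ge1/(e^\top\Pi e)$.

If $\mathcal P_j(b,D')$ is within $r$ of $Q^\ell u_a$, then $\langle e,u_a\rangle$ lies in an interval of length $2rQ^{-\ell}$ determined by that estimate. The Gaussian density bound shows that this has conditional probability at most $rQ^{-\ell}\sqrt{e^\top\Pi e}$.

We have $X'e=0$, and $e$ is independent of the $X_i$. Therefore $\mathbb E[e^\top\Pi e]\le1+nmQ^{2\ell^*}\le2nmQ^{2\ell^*}$. By Jensen's inequality,
$$\mathbb E f_j(b,Q^\ell u_a)\le r\sqrt{2nm}\,Q^{\ell^*-\ell}.$$
Apply Markov's inequality and sum over $j\in[n]$ and $\ell>\ell^*$. □

### A.3 Proof of Lemma 3.4

We use the Erdős–Rado theorem [11] in the form stated in [3]. Put $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{t+1}(x)=2^{\mathrm{twr}_t(x)}$. If $s>t\ge2$ and $L\ge\mathrm{twr}_t(3sc\log_2c)$, then every $c$-coloring of the $t$-subsets of $[L]$ is constant on the $t$-subsets of some set of size $s$.

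Take $R=\lceil e^\varepsilon/\gamma\rceil$, $t=g+1$, $s=2g+2R$ and $c=(1+\lfloor1/\gamma\rfloor)^{g+1}$. These values define $L_0$.

Fix an admissible $M$, and identify each $g$-subset of $[L]$ with its decreasing list. Color a set $x=\{x_0>\dots>x_g\}$ by the vector
$$\Big(\big\lfloor\Pr[M(x\setminus\{x_i\})\ge x_i]/\gamma\big\rfloor\Big)_{i=0}^g .$$
We obtain a set $H$ of size $s$ and numbers $p_0,\dots,p_g$ with the following property. Whenever $\ell$ is a $g$-subset of $H$, $x\in H\setminus\ell$, and exactly $i$ entries of $\ell$ exceed $x$,
$$p_i\le\Pr[M(\ell)\ge x]<p_i+\gamma. \tag{5}$$
Admissibility gives $p_0\le\gamma$.

**Increments.** Fix $i\in[g]$. Place the first $i-1$ entries of the input at the top of $H$, and its last $g-i$ entries at the bottom. Between them choose elements
$$x_0<y_1<x_1<\dots<y_R<x_R$$
of $H$. Let $\ell^{(u)}$ be the input whose $i$-th entry is $y_u$. Any two of these inputs differ in one coordinate.

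The $R$ intervals $[x_{u-1},x_u)$ are disjoint, so one of them has probability at most $1/R$ under $M(\ell^{(1)})$. For that $u$, (5) and privacy give
$$p_i-p_{i-1}-\gamma\le\Pr\big[M(\ell^{(u)})\in[x_{u-1},x_u)\big]\le e^\varepsilon/R+\delta\le\gamma+\delta .$$
Consequently $p_i\le i\delta+(2i+1)\gamma$.

**A hard input.** Let $\ell$ consist of the first, third, …, $(2g-1)$-th largest elements of $H$. Apply (5) to the element of $H$ just below $\ell_i$. This gives
$$\Pr[M(\ell)\ge\ell_i]\le p_i+\gamma\le i\delta+4g\gamma .$$
Probabilities are also at most one, so this input satisfies the claimed bound for $M$.

The admissible maps form a nonempty compact convex set of stochastic matrices, and the quantity being bounded is linear in $M$. The minimax theorem now gives one distribution $\mu_g$ that works for all of them. □

### A.4 Proof of Theorem 3.1

Set
$$\eta=e^{-\varepsilon}\beta/4,\qquad\gamma=\beta/(16n),\qquad Q=1+nr\sqrt{2nm}/(\eta\gamma).$$
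Let $L$ be the largest value of $L_0$ in Lemma 3.4 over the group sizes that occur. Draw the levels of the groups independently from the corresponding distributions $\mu_g$.

For a group $a$, consider the following map. It takes that group's levels as input, draws the other levels, the directions and the data, runs $\mathcal B$, and returns $\Lambda_a$. With all other randomness fixed, changing one input changes one data set, and $\Lambda_a$ is a function of $b$ and $u_a$. The map is therefore private. By Lemma 3.3 it is admissible.

If $j$ belongs to group $a$, then $f_j(b,\theta_j)\ge\eta$ implies $\Lambda_a\ge\ell_j$. Across all groups, the indices $i$ in Lemma 3.4 form the multiset $\{\lceil j/k\rceil:j\in[n]\}$. Lemmas 3.2 and 3.4 thus give, over the random instance,
$$\mathbb E\,\mathsf{Served}(r)\le\frac1n\sum_{j=1}^n\min\{1,\lceil j/k\rceil\delta\}+4n\gamma+e^\varepsilon\eta+\delta .$$
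Since $\lceil j/k\rceil\le(j-1)/k+1$, the first term is at most $h(n\delta/k)+\delta$, by the first integral in (2). The total is at most $h(n\delta/k)+2\delta+\beta/2$.

With probability at least $1-\beta/4$, the $u_a$ are linearly independent and $\sum_a\|u_a\|^2\le4dk/\beta$. Conditioning on this event raises the expectation by at most $\beta/4$. Some instance in the event therefore satisfies the theorem's bound. Its norms are at most $Q^L\sqrt{4dk/\beta}$, which gives (3). □

## B Missing Proofs from Section 4

**Parameters:** Let $\beta_0=\beta/22$, so that $K^2=3md/\beta_0$. Set
$$w=\frac\gamma{\sqrt d},\qquad\zeta=\frac{\beta_0w}{2d},\qquad\eta=\frac\zeta{11K^4},$$
$$\varepsilon_0=\frac\varepsilon{4\sqrt{n\ln(2/\delta)}},\qquad B=\Big\lceil\frac8{\varepsilon_0}\ln\frac{2n}{\delta\beta_0}\Big\rceil .$$
Take $g$ from Lemma B.1 below. We require
$$\beta_0n\ge\max\{(B+1)g,\ 4g^2\}. \tag{6}$$
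The value of $g$ does not depend on $n$, and $B$ grows as $\sqrt n\log n$. Hence (6) holds for all $n$ above a polynomial of the form stated in Lemma 4.3.

### B.1 Proof of Lemma 4.2

Fix the batches and the grid, which do not depend on the data. If $i$ is not a helper, $D_i$ affects only $z_i$. If $i\in I_0$, then $D_i$ affects the output only through $W$, which is $(\varepsilon,0)$-private.

Suppose $i\in I_b$ with $b\ge1$. For each $j$, changing $D_i$ moves at most one of the $B$ points in Step 5. There are two cases.

* If the most popular cube is unchanged, $N_j$ changes by at most one and the Laplace mechanism applies.
* If the most popular cube changes, then $N_j\le B/2+1$ on both inputs. As $B\ge8$, both runs return $0$ except with probability at most $\frac12e^{-\varepsilon_0B/8}$.

Each $z_j$ is therefore $(\varepsilon_0,\delta/(2n))$-private. Composition over the at most $n$ non-helpers finishes the proof. □

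### B.2 Proof of Lemma 4.3

Let $J$ be a uniformly random user, independent of everything else.

**Lemma B.1 (One batch fits most users).** *There is a $g=\mathrm{poly}(d,1/\eta,1/\beta_0,1/\varepsilon)$ such that, under (6), $\Pr[\mathrm{dist}(\theta_J,U_b)>\eta]\le2\beta_0$ for each $b\in[B]$.*

*Proof.* Put $t=m-k$. For a fixed frame $U$, user $j$'s residual sum of squares has law $(1+\Delta^2)\chi^2_t$, where $\Delta=\mathrm{dist}(\theta_j,U)$. The rejection probability is therefore
$$G(\Delta)=\Pr\big[\chi_t^2/t>1/(1+\Delta^2)\big],$$
which increases with $\Delta$.

By Stirling's formula, the density of $\chi^2_t/t$ is $\Omega(\sqrt t)$ on $[1-1/(2\sqrt t),1]$. Also $1-1/(1+\eta^2)\ge\eta^2/2$. Thus $G(\eta)-G(0)\ge c\eta^2$ for an absolute constant $c>0$. Writing $\mathcal L(U)=\mathbb E_J\,G(\mathrm{dist}(\theta_J,U))$, we get
$$\Pr_J[\mathrm{dist}(\theta_J,U)>\eta]\le\frac{\mathcal L(U)-\mathcal L(U^*)}{c\eta^2}. \tag{7}$$

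At a cost of at most $4g^2/n\le\beta_0$ in total variation, replace the $2g$ data sets in $I_0$ and $I_b$ by i.i.d. ones, each freshly generated for a uniformly random user.

Condition (4) is a polynomial inequality of degree at most $2k$ in the $dk$ entries of $U$. A class defined by one polynomial inequality of degree $p$ in $N$ parameters has VC dimension $O(N\log(2p))$ [4, Chapter 8]. A class of VC dimension $V$ has expected uniform deviation $O(\sqrt{V/g})$ on $g$ samples [22, Chapter 8]. For either batch $I$, it follows that
$$\mathbb E\sup_U\big|\mathrm{rej}(U;I)/g-\mathcal L(U)\big|\le\omega,\qquad\omega=O\Big(\sqrt{dk\log(2k)/g}\Big).$$

Some set $\mathcal K(W')$ contains $U^*$. The guarantee of the exponential mechanism then gives
$$\mathbb E\min_{U\in\mathcal K(W)}\mathcal L(U)\le\mathcal L(U^*)+\omega+\frac{2\ln|\mathcal N|}{\varepsilon g}.$$
Empirical minimization in Step 3 adds at most $2\omega$. Choose $g$ so that $3\omega+2\ln|\mathcal N|/(\varepsilon g)\le c\eta^2\beta_0$, and apply (7). □

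**Lemma B.2 (Perturbation of least squares).** *If $j$ is regular and $U\in\mathcal K(W)$, then*
$$\|\mathrm{fit}_j(U)-\bar\theta_j\|\le3K^2\,\mathrm{dist}(\theta_j,U)+8K^4\eta .$$

*Proof.* Put $A=X_jU$ and $A_0=X_jW$. The latter has full column rank almost surely. We have $\|A-A_0\|\le K\eta\le1/(2K)$, so $A$ has full column rank and $\|A^+\|\le2K$. The identity
$$A^+-A_0^+=A^+(A_0-A)A_0^++(A^\top A)^{-1}(A-A_0)^\top(I-A_0A_0^+)$$
gives $\|A^+-A_0^+\|\le6K^3\eta$. With $e=(I-UU^\top)\theta_j$,
$$\mathrm{fit}_j(U)-\bar\theta_j=-e+UA^+X_je+(U-W)A^+\xi_j+W(A^+-A_0^+)\xi_j .$$
The four terms have norms at most $\|e\|$, $2K^2\|e\|$, $2K^2\eta$ and $6K^4\eta$. □

*Proof of Lemma 4.3.* Say that batch $b$ *misses* if $\mathrm{dist}(\theta_J,U_b)>\eta$. We exclude the following events.

| Event | Probability at most | Reason |
|---|---|---|
| $J$ is a helper | $\beta_0$ | (6) |
| $J$ is a non-helper but is not regular | $\beta_0$ | Markov's inequality; the three squared norms have means at most $md$, $m$ and $k/(m-k-1)$ |
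| Batch 1 misses | $2\beta_0$ | Lemma B.1 |
| More than $B/8$ batches miss | $16\beta_0$ | Lemma B.1 and Markov's inequality |
| The grid cuts the ball of radius $\zeta$ around $\bar\theta_J$ | $\beta_0$ | Each coordinate is cut with probability $2\zeta/w$ |
| The Laplace noise for $J$ is at most $-B/8$ | $\beta_0$ | Choice of $B$ |

These sum to $22\beta_0=\beta$. Suppose none of them occurs. By Lemma B.2, every batch that does not miss gives a point within $11K^4\eta=\zeta$ of $\bar\theta_J$. Step 5 therefore releases the center of the cube containing $\bar\theta_J$. That cube also contains $\mathrm{fit}_J(U_1)$, and its diameter is $\gamma$. Hence $J$ is good. □

## C Missing Proofs from Section 5

### C.1 Proof of Lemma 5.4

For $I\subseteq[n]$, consider the subsets of $I$ whose vectors form a basis of $\mathrm{span}\{a_i:i\in I\}$. Let $\mathrm{core}(I)$ be the one of largest volume, with ties broken by a fixed order on subsets. It has two properties:

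* It covers every member of $I$, by Cramer's rule.
* If $\mathrm{core}(I)\subseteq I'\subseteq I$, then $\mathrm{core}(I')=\mathrm{core}(I)$.

Given $p\in[0,1]^n$, define the distribution $\pi[p]$ as follows. Draw $s$ indices independently and uniformly, keep a draw of $j$ with probability $p_j$, and return the core of the kept indices. We claim that
$$\mathbb E_{S\sim\pi[p]}[\text{fraction covered by }S]\ge\frac1n\sum_jp_j-\frac k{s+1}. \tag{8}$$

To see this, make $s+1$ draws. Call a draw *essential* if it is kept but is not covered by the core of the other kept draws. By the two properties, an essential draw must be the only kept draw of some index in the overall core. So there are at most $k$ essential draws. By symmetry, the last draw is essential with probability at most $k/(s+1)$. This proves (8).

**Part (i).** Use $\pi[\mathbf 1]$ with $s=\lfloor\tau k\rfloor$. The coverage bound follows from (8). For discreetness, let $\nu$ be the law of the output restricted to the event that no draw equals $i$. That event fails with probability at most $s/n$.

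**Part (ii): the rule.** Let $s=\lceil k/\rho\rceil$ and $T=\lceil s/\rho\rceil$. Start with *loads* $\lambda_j^0=0$. For $t=1,\dots,T$, set
$$p_j^t=\min\Big\{1,\frac{(\tau-2\rho-\lambda_j^{t-1})_+}\rho\Big\},\qquad\pi_t=\pi[p^t],\qquad\lambda_j^t=\lambda_j^{t-1}+\frac n{kT}\,\pi_t(j\in S).$$
With probability $1-\rho$, the rule samples from $\bar\pi=\frac1T\sum_t\pi_t$. Otherwise it picks a size uniformly from $\{0,\dots,k\}$ and returns a uniformly random set of that size.

**Exposure.** A load increases only while it is below $\tau-2\rho$, and then by at most $s/(kT)\le\rho$. Hence $\lambda_j^T\le\tau-\rho$. Since $\bar\pi(j\in S)=k\lambda_j^T/n$, the rule selects $j$ with probability at most
$$(\tau-\rho)k/n+\rho k/n=\tau k/n .$$

**Coverage.** Every selected set has at most $k$ members, so the average load before round $t$ is at most $(t-1)/T$. Any index with load at most $\tau-3\rho$ has $p_j^t=1$. By Markov's inequality and (8), the coverage of $\bar\pi$ is at least
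$$\frac1T\sum_{t=1}^T\Big(1-\frac{(t-1)/T}{\tau-3\rho}\Big)_+-\rho\ \ge\ h(\tau-3\rho)-\rho .$$
The inequality holds because the sum is a left Riemann sum of the decreasing integrand in (2). Mixing in the uniform set loses at most $\rho$ more. As $h$ is $\frac12$-Lipschitz, the coverage is at least $h(\tau)-4\rho$.

**Discreetness.** Compare two inputs that differ only in $a_i$, marking the second run with primes. Put
$$x_t=\frac1n+\max_{j\ne i}|p_j^t-p_j'^t|.$$
Couple $\pi_t$ and $\pi_t'$ by using the same draws and the same uniform variables for the keep decisions. Call a draw *discrepant* if it equals $i$ or its two keep decisions differ. If no draw is discrepant, the outputs agree.

Fix $S_0\not\ni i$ of size $u\le k$. The two runs can disagree on whether $S=S_0$, or on whether $S\supseteq S_0$, only if all members of $S_0$ are drawn and some draw is discrepant. There are at most $s^u$ ways to assign positions to the members of $S_0$, each with probability $n^{-u}$. Given such an assignment, each draw is discrepant with probability at most $x_t$. Therefore, for $j\ne i$,
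$$|\pi_t(S_0)-\pi_t'(S_0)|\le\frac{s^{u+1}}{n^u}\,x_t,\qquad|\pi_t(j\in S)-\pi_t'(j\in S)|\le\frac{s^2}n\,x_t. \tag{9}$$

The second bound and the update rule give
$$x_{t+1}\le\frac1n+\frac{s^2}{\rho T}\sum_{t'\le t}x_{t'} .$$
Since $x_1=1/n$, induction yields $x_t\le(1+s^2/(\rho T))^{t-1}/n\le e^{s^2/\rho}/n$.

By the first bound in (9), the probabilities of $S_0$ under the two inputs differ by at most $s^{k+1}e^{s^2/\rho}n^{-u-1}$. The uniform component makes both at least $\rho n^{-u}/(k+1)$. Their ratio is thus at most $1+A_0/n$, where
$$A_0=(k+1)s^{k+1}e^{s^2/\rho}/\rho .$$

For $S_0\not\ni i$, let $\nu(S_0)$ be its probability when $a_i=0$, divided by $1+A_0/n$. Then for every value of $a_i$,
$$\nu(S_0)\le\pi_a(S_0)\le e^{2A_0/n}\nu(S_0).$$
The sets containing $i$ have total probability at most $\tau k/n$. This proves (ii) with $A=2A_0$. □

### C.2 Proof of Theorem 5.1

**Parameters.** Run Algorithm 1 with privacy parameters $(\varepsilon/2,\beta\delta/8)$ and failure probability $\beta_1=\beta/(4(1+\tau k))$. This fixes $K=\sqrt{66md/\beta_1}$. Use the precision $\gamma=\beta/(22kK^2)$.

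Put $\tau'=(1-\beta/4)\tau$ and $\delta'=\tau'k/n$. Use the rule of Lemma 5.4(ii) for $\tau'$, with $\rho=\min\{\beta/16,\tau'/4\}$. For large $n$, Lemma 4.3 applies and the rule is $(\varepsilon/2,\delta')$-discreet. By concavity of $h$, its coverage is at least
$$h(\tau')-\beta/4\ge h(\tau)-\beta/2 .$$

**Privacy.** Fix a user $i$, neighboring inputs $D,D'$, and an event $E$. Given $(W,z)$, let $\mathcal F$ be the family of sets $S$ for which the published frame lies in $E$. Let $\nu$ be as in Definition 5.3.

Because $\nu$ is supported on sets that avoid $i$, the number $\nu(\mathcal F)\in[0,1]$ is a function of $W$ and $(z_j)_{j\ne i}$. Lemma 4.2 gives
$$\begin{aligned}\Pr_D[E]&\le e^{\varepsilon/2}\,\mathbb E_D\,\nu(\mathcal F)+\delta'\\&\le e^\varepsilon\,\mathbb E_{D'}\,\nu(\mathcal F)+e^{\varepsilon/2}\beta\delta/8+\delta'\\&\le e^\varepsilon\Pr_{D'}[E]+\delta .\end{aligned}$$

**Utility.** Suppose that $S$ covers $j$ and that all users in $S\cup\{j\}$ are good. Write $a_j=\sum_{i\in S}c_ia_i$ with $|c_i|\le1$, and put $e=z_j-\sum_{i\in S}c_iz_i$.

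We have $W^\top e=0$ and $\mathrm{dist}(e,U_1)\le(k+1)\gamma$. Hence
$$\|e\|\le\|(U_1-W)^\top e\|+(k+1)\gamma\le\eta\|e\|+(k+1)\gamma,$$
and so $\|e\|\le2(k+1)\gamma$.

The frame $U_1$ is a candidate in Step 3 of Algorithm 2. Every $z_i$ with $i\in S$ is therefore within $\gamma$ of the span of $U^{\rm priv}$. It follows that $\mathrm{dist}(z_j,U^{\rm priv})\le k\gamma+\|e\|\le5k\gamma$.

Next, $\theta_j=\bar\theta_j-Wv$ for a vector $v$ with $\|v\|\le K^2$, and $\mathrm{dist}(Wv,U^{\rm priv})\le K^2\eta\le\gamma$. Together with $\|z_j-\bar\theta_j\|\le\gamma$, this gives $\mathrm{dist}(\theta_j,U^{\rm priv})\le7k\gamma$. Lemma B.2 now yields
$$\|\hat\theta_j-\bar\theta_j\|\le21kK^2\gamma+8K^4\eta\le22kK^2\gamma=\beta .$$

It remains to bound the failure probabilities for a uniformly random user $J$.

* The user is not good with probability at most $\beta_1$.
* Given the run of Algorithm 1, each user is selected with probability at most $\delta'$. So $S$ contains a user who is not good with probability at most $\delta'n\beta_1\le\tau k\beta_1$.
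* The probability that $J$ is a non-helper with $\|\bar\theta_J-\theta_J\|>r$ is at most $q(r)$.

We conclude that
$$\mathsf{Served}(r+\beta)\ge\text{coverage}-q(r)-\beta/4\ge h(\tau)-q(r)-\beta .$$

**Polynomial threshold.** For $\tau\ge1$, use the rule of Lemma 5.4(i) for $\tau'$ instead. Its coverage is at least $1-1/\tau'\ge1-1/\tau-\beta/3$, and it places no further condition on $n$. Only the requirement of Lemma 4.3 remains. There $\log(1/\delta)\le\log n$, so that requirement holds for all $n$ above a polynomial in $d,m,\tau,1/\beta$ and $1/\varepsilon$. □
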